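\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lib}{\mathcal{L}}

\title{Learning over All Cut Generating Functions:\\ A Tradeoff between Samples and Cut Strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for learning a cut generating function (CGF) compare the learned function with the best member of a parameterized family. We ask how many samples are needed to compete with the best of \emph{all} CGFs. In our model the right-hand side of the tableau rows is fixed and has denominator $s$, the columns lie in a fixed group of order $q$ modulo the integers, and a cut is scored by the fraction of the gap that it closes in the corner relaxation.

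Fix a factor $\alpha\ge1$, a small additive error, and a small positive lower bound on the normalized reduced costs. Let $t$ be the largest integer with $t\le\alpha$ and $t\equiv1\pmod s$. We prove that $O(q^{1/t}\log^2q)$ samples suffice to come within the factor $\alpha$ of the best CGF, and that $\Omega(q^{1/t})$ are necessary already for one row. With no lower bound on the reduced costs, a number of samples polynomial in $\log q$ suffices for the factor $s+O(\log^2q)$. For arbitrary real columns on a fixed number $k$ of rows, the first result holds against all $L$-Lipschitz CGFs, with $L^k$ in place of $q$. The upper bounds come from small libraries of CGFs that approximate every CGF. The learners are not computationally efficient.
\end{abstract}

\section{Introduction}

A cut generating function (CGF) turns rows of a simplex tableau into a cutting plane, one column at a time. The theory goes back to Gomory and Johnson \cite{Gomory69,GJ72}. It supplies every nontrivial facet of every corner polyhedron, of which the Gomory mixed-integer (GMI) cut is one simple example. This generality makes selection difficult, since the CGFs form an infinite-dimensional set even for one row.

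Data-driven algorithm design \cite{GR17} suggests making the selection from sample instances. Sample complexity bounds are known for Chv\'atal--Gomory and GMI cuts \cite{BPSV21,BPSV22} and for policies given by neural networks \cite{CKFB24,CB25}. Lower bounds for learned cut selection appear in \cite{KL25}, and the computational side is studied in \cite{Sharma26}. Cheng and Basu \cite{CB24} brought this approach to CGFs. They bounded the sample complexity of a two-parameter family for one row and of a family indexed by a simplex for $k$ rows.

Such a bound does not say what was lost by choosing the family. We therefore compare the learner with the best of all CGFs. If the columns lie in a group of order $q$, one can treat the $q$ values of a CGF as parameters, which leads to a sample size roughly linear in $q$. This is of little use, since $q$ can be exponential in the encoding length of the data. We show that this sample size is necessary for a near-optimal cut, and we determine how it falls when the cut may be weaker by a factor $\alpha$.

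Throughout, the right-hand side $f$ is the same for all instances and $s$ denotes its denominator. We score a cut by the improvement in the bound, rather than by the tree size used in \cite{CB24}. Our results are as follows.

\begin{enumerate}
\item \emph{The exponent is a step function of $\alpha$} (Theorem~\ref{thm:main}). Fix a small additive error and a small positive lower bound on the normalized reduced costs. For columns in a grid of $q$ points, the sample complexity is $q^{1/t}$ up to a factor $O(\log^2q)$, where $t$ is the largest of $1,s+1,2s+1,\dots$ that does not exceed $\alpha$. The upper bound holds for every finite group. For one row with $f=1/2$, this reads:
\[
\begin{array}{c|cccc}
\text{factor }\alpha & [1,3) & [3,5) & [5,7) & \cdots\\ \hline
\text{samples, up to logarithms} & q & q^{1/3} & q^{1/5} & \cdots
\end{array}
\]

\item \emph{Polynomially many samples in $\log q$ give the factor $s+O(\log^2q)$} (Theorem~\ref{thm:upper}). This needs no assumption on the reduced costs or on the number of columns.

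\item \emph{The same exponents hold for real columns} (Theorem~\ref{thm:lip}). Under the conditions of item 1 on the error and the costs, competing with all $L$-Lipschitz CGFs on $k$ rows takes $L^{k/t}$ samples, up to logarithms, for fixed $k$.
\end{enumerate}

The upper bounds follow from a statement about corner polyhedra that involves no learning (Theorems~\ref{thm:lib1} and~\ref{thm:lib2}). For every $f$ in the group and all fixed $t\ge1$ and $\eta>0$, there is a list of $\exp(O(q^{1/t}\log^2q))$ CGFs such that each CGF $\pi$ with $\pi(tf)>0$ has a partner $\pi'$ in the list with
\[
\pi'\le\frac{t}{\pi(tf)}\,\pi+\eta
\]
on the whole group. The denominator of $f$ enters only through the fact that $\pi(tf)=1$ when $t\equiv1\pmod s$.

\paragraph{Earlier work on approximating CGFs.}
Comparing cuts by a multiplicative factor is standard since \cite{Goemans95}. The closest results are those of Averkov, Basu and Paat \cite{ABP18} and of Basu and Sankaranarayanan \cite{BS19}. They approximate the cuts from lattice-free sets and their trivial liftings by simpler families, within factors that depend on $k$ and on the denominator of $f$. For one row, the only such trivial lifting is the GMI function, which can be weaker than the best CGF by a factor $\Omega(q)$. For instance, if $4\mid q$ and $f=1/2$, it gives the column $1/2-1/q$ the coefficient $1-2/q$, although $2/q$ is valid. In another direction, two-slope extreme functions approximate all continuous minimal one-row functions when $f$ is rational \cite{BHM18,KZ19}. Those results simplify the approximating functions, whereas we need to reduce their number.

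\paragraph{Methods.}
We use the container method \cite{KW82,BMS15,ST15}. The rule that builds our containers from conditional probabilities is adapted from Campos and Samotij \cite{CS24}. The main new ingredients are two sampling lemmas, which show that short violations of validity produce longer violations inside a small random sample. The first uses Ramsey's theorem. The second uses a Fourier moment estimate in the spirit of Ruzsa \cite{Ruzsa93}. The lower bounds use the sets of Bose and Chowla \cite{BC62}.

Section~\ref{sec:setup} gives the definitions. Section~\ref{sec:lib} constructs the libraries, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:learn} combines them. Proofs are in the appendices.

\section{Formal setup of the problem}\label{sec:setup}

We write $\T=\R^k/\Z^k$, and $\|r\|$ for the $\ell_\infty$ distance from $r$ to $\Z^k$. Lipschitz constants refer to this distance. We put $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The symbol $\log$ denotes the logarithm to base two.

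\subsection{Integer programming background}

Consider $k$ rows of an optimal tableau of a pure integer program:
\[
z+\sum_{j=1}^n r^jy_j=f,\qquad z\in\Z^k,\quad y\in\Z_+^n.
\]
As usual in the corner relaxation, $z$ is unrestricted in sign, so we regard $f\neq0$ and the columns $r^j$ as elements of $\T$. The \emph{denominator} $s$ of $f$ is its order in $\T$. It is infinite if $f$ is not rational.

Following \cite{CB24}, a \emph{CGF} is a subadditive function $\pi:\T\to\R_+$ with $\pi(0)=0$ and $\pi(f)=1$. It yields the cut $\sum_j\pi(r^j)y_j\ge1$.

Except in Theorem~\ref{thm:lip} and Section~\ref{sec:lower}, all columns lie in a finite subgroup $G\subseteq\T$ that contains $f$, and $q=|G|$. For example, the tableaux that share a basis matrix $B$ have their columns in a group of order at most $|\det B|$. Tableaux whose entries have a common denominator $M$ have their columns in $G_M=\frac1M\Z^k/\Z^k$.

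An \emph{instance} $I$ consists of any number of columns $r^j$ together with their reduced costs $c_j\ge0$. We measure costs in units of the gap that is to be closed. The \emph{value} of $\pi$ on $I$ is the fraction of this gap that its cut closes:
\[
V(I,\pi)=\min\Big\{1,\ \inf\Big\{\sum_jc_jy_j:\ y\ge0,\ \sum_j\pi(r^j)y_j\ge1\Big\}\Big\}
=\min\Big\{1,\ \min_{j:\,\pi(r^j)>0}\frac{c_j}{\pi(r^j)}\Big\}.
\]
A minimum over the empty set is $+\infty$. A parameter $\theta\in[0,1]$ denotes a known lower bound on all the $c_j$. The choice $\theta=0$ imposes no restriction.

\subsection{Sample complexity of competing with all cut generating functions}

For a distribution $\D$ on instances, put $V(\D,\pi)=\E_{I\sim\D}V(I,\pi)$. Let $\alpha\ge1$ and $\varepsilon,\delta\in(0,1)$. An \emph{$\alpha$-learner} with $N$ samples is a rule, possibly randomized, that maps $N$ independent instances to a CGF $\widehat\pi$ such that, for every $\D$, with probability at least $1-\delta$,
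\begin{equation}\label{eq:goal}
V(\D,\widehat\pi)\ \ge\ \frac1\alpha\,V(\D,\pi)-\varepsilon\qquad\text{for every CGF }\pi.
\end{equation}
The \emph{sample complexity} $N_\alpha$ is the least $N$ for which an $\alpha$-learner exists.

An \emph{$(\alpha,\eta)$-library} on $G$ is a finite set $\Lib$ of CGFs such that every CGF $\pi$ has some $\pi'\in\Lib$ with $\pi'\le\alpha\pi+\eta$ on $G$. The following standard argument turns a library into a learner.

\begin{lemma}\label{lem:erm}
Let $\Lib$ be a nonempty finite set of CGFs, and let $\widehat\pi\in\Lib$ maximize the average value on $N\ge8\varepsilon^{-2}\ln(2|\Lib|/\delta)$ samples. With probability at least $1-\delta$, the following holds for all CGFs $\pi$ and all $\alpha\ge1$. If some $\pi'\in\Lib$ satisfies $\pi'\le\alpha\pi+\varepsilon\theta/2$ on all possible columns, then $V(\D,\widehat\pi)\ge V(\D,\pi)/\alpha-\varepsilon$.
\end{lemma}

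\section{Small libraries of cut generating functions}\label{sec:lib}

\subsection{The construction}\label{sec:construction}

Fix positive integers $t,K,R$ with $tf\ne0$. A \emph{claim} is an element of
\[
X=G\times\{0,\tfrac1R,\tfrac2R,\dots,1\}.
\]
We read $(r,c)$ as the assertion that the column $r$ has coefficient at most $c$. Claims are added in the group $G\times\R$. We write $o=(0,0)$ and use two notions.
\begin{itemize}
\item A set of claims is \emph{consistent} if no sum of its elements, with repetitions allowed, equals $(tf,c)$ with $c<1$.
\item A \emph{conflict} is a $K$-tuple of claims whose sum is $(f,c)$ with $c<1/t$.
\end{itemize}
Subsets of consistent sets are consistent, and adding $o$ does not affect consistency. By subadditivity, each CGF $\pi$ with $\pi(tf)>0$ defines a consistent set
\begin{equation}\label{eq:Api}
A_\pi=\{(r,c)\in X:\ \pi(r)\le c\,\pi(tf)\}.
\end{equation}
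We will cover all consistent sets by a few sets, called \emph{containers}, that contain no conflict. Each container then gives one function of the library.

For a distribution $\mu$ on conflicts, define a distribution $\nu_\mu$ on claims as follows. Draw a conflict from $\mu$. Independently draw a \emph{label}, which is $0$ with probability $1/2$ and is each $j\in[K]$ with probability $1/(2K)$. Output $o$ if the label is $0$, and the $j$-th entry of the conflict if the label is $j$.

Let $w\ge1$ be an integer and let $\gamma\in(0,1/2)$. We say that conflicts are \emph{$(w,\gamma)$-detectable} if, for every $\mu$, the probability that $w$ independent draws from $\nu_\mu$ form a consistent set is at most $(1-2\gamma)^w$.

\begin{proposition}\label{prop:containers}
Suppose that conflicts are $(w,\gamma)$-detectable. Then there is a set $\mathcal G$ of functions $g:G\to[0,1]$ with $\ln|\mathcal G|=O(wK\gamma^{-2}\log^2|X|)$ such that:
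\begin{enumerate}
\item[(a)] every $g\in\mathcal G$ satisfies $g(r^1)+\dots+g(r^l)\ge1$ whenever $l\le K$ and $r^1+\dots+r^l=f$;
\item[(b)] for every CGF $\pi$ with $\pi(tf)>0$, some $g\in\mathcal G$ satisfies $g\le\frac{t}{\pi(tf)}\pi+\frac tR$ on $G$.
\end{enumerate}
\end{proposition}

Each draw reveals only one entry of a conflict, so a small sample need not contain any conflict in full. To see why it should still be inconsistent, write $t$ conflicts as the rows of a $t\times K$ array. The entries add up to $(tf,c)$ with $c<1$. It is therefore enough to express each of the $K$ vertical sums as a sum of $t$ sampled claims. These sums take about $q$ values, and a sample of size $w$ offers about $w^t$ sums, which suggests the threshold $w\approx q^{1/t}$. The difficulty is to succeed at all $K$ positions for the same array and for an arbitrary $\mu$. The next two lemmas do this in two ranges of the parameters.

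\begin{lemma}\label{lem:ramsey}
For all $t$ and $K$ there are constants $C$ and $\gamma>0$, depending only on $t$ and $K$, such that conflicts are $(w,\gamma)$-detectable for some $w\le C(qR)^{1/t}$.
\end{lemma}

\begin{lemma}\label{lem:fourier}
There is an absolute constant $c_0$ for which the following holds with $t_0=\lceil c_0\log^2q\rceil$. If $t_0\le t<t_0+q$, $K=\lfloor\log q\rfloor$ and $R=Kt(t+1)$, then conflicts are $(w,\frac1{4w})$-detectable for $w=512\,t_0^2K^2$.
\end{lemma}

\subsection{Size bounds}

\begin{theorem}\label{thm:lib1}
For every integer $t\ge1$ and every $\eta>0$ there is a constant $C(t,\eta)$ with the following property. For every finite group $G\subseteq\T$ and every $f\in G\setminus\{0\}$, there is a set $\Lib$ of CGFs with
\[
\ln|\Lib|\le C(t,\eta)\,q^{1/t}\log^2q
\]
such that every CGF $\pi$ with $\pi(tf)>0$ has some $\pi'\in\Lib$ with $\pi'\le\frac{t}{\pi(tf)}\pi+\eta$ on $G$. In particular, $\Lib$ is a $(t,\eta)$-library if $t\equiv1\pmod s$.
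\end{theorem}

For larger $t$ the additive term can be removed. The approximation is then multiplicative even for coefficients that are arbitrarily small or zero.

\begin{theorem}\label{thm:lib2}
For every finite group $G\subseteq\T$ and every $f\in G\setminus\{0\}$, there is a set $\Lib$ of CGFs with $\ln|\Lib|=O(\log^{21}q)$ and the following property. For every CGF $\pi$ and every integer $t\ge t_0$ with $\pi(tf)>0$, some $\pi'\in\Lib$ satisfies $\pi'\le\frac{t+1}{\pi(tf)}\pi$ on $G$. In particular, $\Lib$ is an $(s+t_0,0)$-library, and $s+t_0=s+O(\log^2q)$.
\end{theorem}

We have not optimized the exponent $21$. For a polyhedral reading, let
\[
P=\operatorname{conv}\Big\{y\in\Z_+^G:\ \sum_{r\in G}ry_r=f\Big\}
\]
be the master corner polyhedron. It is described by nonnegativity and the cuts of all CGFs \cite{Gomory69}. The quasi-polynomially many cuts of Theorem~\ref{thm:lib2}, together with nonnegativity, therefore define a polyhedron $P'$ with $P\subseteq P'\subseteq\frac{1}{s+t_0}P$.

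\section{Lower bounds}\label{sec:lower}

In this section $f$ is any nonzero element of $\T$.

\subsection{The construction}

Choose integers $t\ge1$ and $h\ge3$ such that
\begin{equation}\label{eq:gap}
bf\ne f\qquad\text{for every integer $b$ with }t<b<h/2.
\end{equation}
Let $\kappa=\min\{\|bf\|:b\in[h],\ bf\ne0\}$. Then $0<\kappa\le1/2$, and $\kappa\ge1/s$ when $s$ is finite. For an integer $M\ge4h^2/\kappa$, put
\[
W=\Big\lfloor\frac{\kappa M}{4h^2}\Big\rfloor,\qquad d=\Big\lceil\tfrac12W^{k/t}\Big\rceil.
\]
By Lemma~\ref{lem:bc} there are $x^1,\dots,x^d\in\{0,\dots,W\}^k$ such that, for each $b\le t$, different multisets of $b$ indices give different sums. With $e^1$ the first unit vector, define
\[
r^{i,+}=\frac{(hW+1)e^1+x^i}{M},\qquad r^{i,-}=f-r^{i,+}\qquad(i\in[d]).
\]
These columns lie in $G_M$ when $s$ divides $M$. Every CGF is at least $1/2$ on one column of each pair, because the two columns add up to $f$. On the other hand, any selection of one column from each pair can be made cheap.

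\begin{proposition}\label{prop:signs}
For every $\xi\in\{+,-\}^d$ there is an $M$-Lipschitz CGF $\pi_\xi$ with $\pi_\xi(r^{i,\xi_i})\le1/h$ for all $i\in[d]$.
\end{proposition}

\subsection{Bounds for libraries and learners}

\begin{theorem}\label{thm:lower}
In this setting, let $1\le\alpha<h/2$, $\Delta=1/\alpha-2/h$ and $n=\lceil4\ln(4/\Delta)\rceil$.
\begin{enumerate}
\item[(a)] If $s$ divides $M$ and $\alpha/h+\eta<1/2$, then every $(\alpha,\eta)$-library on $G_M$ has at least $2^d$ members.
\item[(b)] If $\theta\le1/h$, $\varepsilon\le\Delta/2$ and $\delta<1/2$, then every $\alpha$-learner needs more than $d/(2n)-1$ samples. This holds even if each instance has $n+1$ columns, taken from $f$ and the $r^{i,\pm}$, and \eqref{eq:goal} is required only for $M$-Lipschitz $\pi$.
\end{enumerate}
\end{theorem}

It follows that the factor in Theorem~\ref{thm:lib2} must grow with both $s$ and $q$.

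\begin{corollary}\label{cor:threshold}
Fix $a\ge1$. Let $k=1$, let $q$ be sufficiently large, and let $f\in G_q$ have denominator $s\le q^{1/4}$. If $\Lib$ is an $(\alpha,0)$-library on $G_q$ with $\ln|\Lib|\le\log^aq$, then $\alpha\ge s+1$ and $\alpha=\Omega(\log q/\log\log q)$.
\end{corollary}

\section{Learnability of the class of all cut generating functions}\label{sec:learn}

Maximizing the empirical value over our libraries gives the following guarantees. They do not depend on the number of columns of an instance.

\begin{theorem}\label{thm:upper}
Let $G\subseteq\T$ be any finite group and let $f\in G\setminus\{0\}$.
\begin{enumerate}
\item[(a)] Let $\theta>0$ and let $t\ge1$ be an integer. From $C(t,\varepsilon,\theta)\big(q^{1/t}\log^2q+\ln\frac1\delta\big)$ samples one can select a CGF $\widehat\pi$ such that, with probability at least $1-\delta$,
\[
V(\D,\widehat\pi)\ge\frac{\pi(tf)}{t}\,V(\D,\pi)-\varepsilon\qquad\text{for every CGF }\pi.
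\]
\item[(b)] For $\theta=0$ and $\alpha=s+t_0=s+O(\log^2q)$, we have $N_\alpha=O\big(\varepsilon^{-2}(\log^{21}q+\ln\frac1\delta)\big)$, with absolute constants.
\end{enumerate}
\end{theorem}

Together with Section~\ref{sec:lower}, this determines the exponent for every fixed factor.

\begin{theorem}\label{thm:main}
Fix $k$, a nonzero $f\in\T$ with finite denominator $s$, a factor $\alpha\ge1$ and $\delta\in(0,1/2)$. Let $t$ be the largest integer with $t\le\alpha$ and $t\equiv1\pmod s$. Fix also
\[
0<\theta\le\frac1{2(t+s)},\qquad0<\varepsilon\le\frac12\Big(\frac1\alpha-\frac1{t+s}\Big).
\]
For columns in $G_M$, with $q=M^k$ and $M\to\infty$ through multiples of $s$,
\[
\Omega\big(q^{1/t}\big)\ \le\ N_\alpha\ \le\ O\big(q^{1/t}\log^2q\big).
\]
\end{theorem}

Since $M$ is arbitrary, no finite sample size works for all real columns and all CGFs. A bound on the slopes of the competing functions can replace the bound on the denominators of the columns. Let $N_\alpha(L)$ be the sample complexity when the columns are arbitrary elements of $\T$ and \eqref{eq:goal} is required for all $L$-Lipschitz CGFs $\pi$. The learner may still output any CGF.

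\begin{theorem}\label{thm:lip}
Let $f\in\T\setminus\{0\}$.
\begin{enumerate}
\item[(a)] Fix $k$, $f$, $\alpha\ge1$ and $\delta\in(0,1/2)$. Define $t$ as in Theorem~\ref{thm:main}, with $t=1$ if $s=\infty$. For all sufficiently small fixed $\varepsilon,\theta>0$, as $L\to\infty$,
\[
\Omega\big(L^{k/t}\big)\ \le\ N_\alpha(L)\ \le\ O\big(L^{k/t}\log^2L\big).
\]
\item[(b)] Let $s<\infty$, $\theta>0$, $L\ge1$ and $Z=4skL/(\varepsilon\theta)$. For some $\alpha=s+O(k^2\log^2Z)$, we have $N_\alpha(L)=O\big(\varepsilon^{-2}((k\log Z)^{21}+\ln\frac1\delta)\big)$, with absolute constants.
\end{enumerate}
\end{theorem}

\paragraph{Limitations and open questions.}
We do not give polynomial-time algorithms for constructing or searching the libraries. Our guarantees concern the bound obtained from one cut and do not imply guarantees on tree size; see \cite{CB26} for difficulties in relating the two. The constant in Theorem~\ref{thm:lib1} involves a hypergraph Ramsey number. We do not know whether the exponent $1/t$ persists for $\eta=0$, which would extend Theorem~\ref{thm:main} to $\theta=0$. Finally, for fixed $s$ there is a gap between the factor $O(\log^2q)$ of Theorem~\ref{thm:lib2} and the lower bound of Corollary~\ref{cor:threshold}.

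\appendix

\section{Auxiliary lemmas}

\begin{lemma}[Loomis--Whitney inequality \cite{LW49,Finner92}]\label{lem:lw}
Let $\nu$ be a probability measure on a finite set $X$, and let $\mathcal E\subseteq X^{w+1}$ and $\mathcal E'\subseteq X^w$. Suppose that deleting any one coordinate from any point of $\mathcal E$ gives a point of $\mathcal E'$. Then $\nu^{\otimes(w+1)}(\mathcal E)\le\nu^{\otimes w}(\mathcal E')^{1+1/w}$.
\end{lemma}

\begin{lemma}[Ramsey \cite{Ramsey30}]\label{lem:ram}
For all $t$ and $K$ there is $m\ge3t$ such that every coloring of the $t$-subsets of an $m$-set with $tK$ colors admits a $3t$-subset whose $t$-subsets all have the same color.
\end{lemma}

\begin{lemma}\label{lem:bc}
For positive integers $W,k,t$ and $d=\lceil W^{k/t}/2\rceil$, there are $x^1,\dots,x^d\in\{0,\dots,W\}^k$ such that, for each $b\le t$, different multisets of $b$ indices give different sums.
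\end{lemma}

\begin{proof}
This is trivial if $t=1$ or $W^{k/t}<2$. Otherwise Bertrand's postulate gives a prime $p$ with $d\le p\le W^{k/t}$. Bose and Chowla \cite{BC62} construct $p$ integers in $[1,p^t-1]$ whose multisets of size $t$ have distinct sums. Padding with a fixed element gives the same property for each $b\le t$. Replace each integer by its $k$ digits in base $W+1$. Equal sums of digit vectors would give equal sums of integers.
\end{proof}

Let $H$ be a subgroup of $\T$ containing $f$. We call $g:H\to\R_+$ \emph{valid} if $\sum_ig(r^i)\ge1$ for every finite sequence in $H$ with sum $f$.

\begin{lemma}\label{lem:closure}
For every valid $g:H\to\R_+$ there is a CGF $\bar g$ with $\bar g\le g$ on $H$.
\end{lemma}

\begin{proof}
Let $\bar g(r)$ be the smaller of $1$ and the infimum of $\sum_ig(r^i)$ over finite sequences in $H$ with sum $r$. Concatenating sequences gives subadditivity. The empty sequence gives $\bar g(0)=0$, and validity gives $\bar g(f)=1$.
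\end{proof}

The next lemma is a form of Gomory's irreducibility argument \cite{Gomory69}.

\begin{lemma}\label{lem:sparse}
For every $g:G\to\R_+$, the minimum of $\sum_rg(r)y_r$ over $y\in\Z_+^G$ with $\sum_rry_r=f$ is attained at a vector with at most $\lfloor\log q\rfloor$ nonzero entries.
\end{lemma}

\begin{proof}
Order $\Z_+^G$ by the objective and break ties lexicographically. This order is compatible with addition. Reducing the entries modulo $q$ preserves feasibility and does not increase a vector in this order, so there is a least feasible $y$. If its support had more than $\log q$ elements, two different subsets of the support would have the same sum in $G$. Subtracting the larger of their indicator vectors from $y$ and adding the smaller would give a smaller feasible vector.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:erm}]
By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the empirical value of every member of $\Lib$ is within $\varepsilon/4$ of its expectation. In that event $V(\D,\widehat\pi)\ge V(\D,\pi')-\varepsilon/2$ for all $\pi'\in\Lib$.

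Let $\pi'\le\alpha\pi+\varepsilon\theta/2$, and let $I$ be an instance with $v=V(I,\pi)>0$. For every column we have $\pi(r^j)\le c_j/v$ and $\theta\le c_j/v$. Hence $\pi'(r^j)\le(\alpha+\varepsilon/2)c_j/v$, and
\[
V(I,\pi')\ge\frac{v}{\alpha+\varepsilon/2}\ge\frac v\alpha-\frac\varepsilon2.
\]
This also holds when $v=0$. Taking expectations completes the proof.
\end{proof}

\section{Proofs for results in Section~\ref{sec:lib}}

\begin{proof}[Proof of Proposition~\ref{prop:containers}]
We first describe one round of a procedure that shrinks a set $C\subseteq X$ while keeping a given consistent set $A$ inside it. Suppose that $C^K$ contains a conflict. Let $\mu$ be uniform on the conflicts in $C^K$, and put $\nu=\nu_\mu$. For $F\subseteq X$, let $p_l(F)$ be the probability that $F$ together with $l$ independent draws from $\nu$ is consistent. Define
\[
E_F=\{x\in X:\ p_w(F\cup\{x\})<(1-\gamma)\,p_w(F)\}.
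\]
This set depends only on $C$ and $F$, and it does not contain $o$.

\emph{Choosing $F$.} Start with $F=\emptyset$. As long as $A\cap E_F\ne\emptyset$, add an element of this intersection to $F$. The set $F\subseteq A$ is always consistent, and all $w$ draws equal $o$ with probability at least $2^{-w}$. Thus $p_w(F)\ge2^{-w}$ throughout. Each addition multiplies $p_w(F)$ by less than $1-\gamma$, so the process stops with
\[
|F|\le w/\gamma\qquad\text{and}\qquad A\cap E_F=\emptyset.
\]
The round replaces $C$ by $C\setminus E_F$.

\emph{Progress.} Detectability gives $p_w(F)\le p_w(\emptyset)\le(1-2\gamma)^w$. Subsets of consistent sets are consistent, so Lemma~\ref{lem:lw} gives
\[
p_{w+1}(F)\le p_w(F)^{1+1/w}\le(1-2\gamma)\,p_w(F).
\]
On the other hand,
\[
p_{w+1}(F)=\E_{x\sim\nu}\,p_w(F\cup\{x\})\ge(1-\nu(E_F))(1-\gamma)\,p_w(F).
\]
Since $p_w(F)>0$, it follows that $\nu(E_F)\ge\gamma$. Since $o\notin E_F$, at least a fraction $\gamma$ of the conflicts in $C^K$ have an entry in $E_F$. The round removes all of these.

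\emph{Counting.} Start from $C=X$, which has at most $|X|^K$ conflicts. After at most $1+\gamma^{-1}K\ln|X|$ rounds we reach a container $C\supseteq A\cup\{o\}$ with no conflict. The sequence of sets $F$ determines this container without further reference to $A$. Each $F$ has at most $(|X|+1)^{w/\gamma}$ possible values. Hence the logarithm of the number of containers, over all consistent $A$, is $O(wK\gamma^{-2}\log^2|X|)$.

\emph{The functions.} For each container $C$ define
\[
g(r)=\min\big\{1,\ t\cdot\min\{c:(r,c)\in C\}\big\}.
\]
Suppose that $r^1+\dots+r^l=f$ with $l\le K$ and $\sum_ig(r^i)<1$. Then the claims $(r^i,g(r^i)/t)$ belong to $C$. Padded with copies of $o$, they form a conflict, which is impossible. This proves (a).

For (b), take the container of the set $A_\pi$ in \eqref{eq:Api} and put $\rho=\pi/\pi(tf)$. If $\rho(r)\le1$, then $(r,\lceil R\rho(r)\rceil/R)\in A_\pi\subseteq C$, so $g(r)\le t\rho(r)+t/R$. If $\rho(r)>1$, the same bound follows from $g\le1$.
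\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ramsey}]
Consider any list of $l$ conflicts, with repetitions allowed. Let $x_j(i)$ be the $j$-th entry of the $i$-th conflict. For $P\subseteq[l]$ put $\sigma_j(P)=\sum_{i\in P}x_j(i)$. On $t$-subsets, each $\sigma_j$ takes at most $Q=q(tR+1)$ values.

A \emph{witness} is a sequence $P_1,\dots,P_K$ of pairwise disjoint $t$-subsets of $[l]$ for which some $t$-subset $P$ satisfies $\sigma_j(P_j)=\sigma_j(P)$ for all $j\in[K]$. For a witness,
\begin{equation}\label{eq:witness}
\sum_{j=1}^K\sum_{i\in P_j}x_j(i)=\sum_{i\in P}\sum_{j=1}^Kx_j(i)=(tf,c)\qquad\text{for some }c<1.
\end{equation}

\emph{Step 1: every long list contains a witness.} Suppose that the list has no witness. Call a value $\sigma$ \emph{$j$-rich} if $tK$ pairwise disjoint $t$-subsets have $\sigma_j$ equal to $\sigma$. If $\sigma$ is not $j$-rich, let $H_j(\sigma)$ be the union of a maximal family of pairwise disjoint $t$-subsets with this value. Then $|H_j(\sigma)|\le t^2K$, and $H_j(\sigma)$ meets every $t$-subset $P$ with $\sigma_j(P)=\sigma$.

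If $\sigma_j(P)$ were $j$-rich for all $j$, we could choose a witness greedily, because fewer than $tK$ indices have been used before each choice. So for every $t$-subset $P$ there is a pair $(j,a)\in[K]\times[t]$ such that $\sigma_j(P)$ is not $j$-rich and the $a$-th smallest element of $P$ lies in $H_j(\sigma_j(P))$. Color $P$ with one such pair. Let $m$ be as in Lemma~\ref{lem:ram}. If $l\ge m$, double counting shows that at least $\binom l{3t}/\binom m{3t}$ subsets of size $3t$ are monochromatic.

We bound the number of these subsets from above by encoding them. Split a monochromatic subset into its $t$ smallest elements $U^-$, its $t$ middle elements $Y$, and its $t$ largest elements $U^+$. Record its color $(j,a)$, the sets $U^-$ and $U^+$, and the value $\sigma_j(Y)$. There are at most $tK\,l^{2t}Q$ possible records.

We now recover the elements of $Y$ one at a time. Let $Y'\ne\emptyset$ be the part of $Y$ that has not been recovered. Its size and the value $\sigma_j(Y')$ are known. Complete $Y'$ to a $t$-subset $P$ by adding the first $(a-|Y'|)_+$ elements of $U^-$ and as many initial elements of $U^+$ as are needed. This is possible because $a\le t$. The value $\sigma_j(P)$ can be computed from the known data. The $a$-th smallest element of $P$ belongs to $Y'$ by construction, and it belongs to $H_j(\sigma_j(P))$ because $P$ has color $(j,a)$. Thus one of at most $t^2K$ choices identifies a new element of $Y$. We conclude that
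\[
\binom l{3t}\Big/\binom m{3t}\ \le\ tK\,l^{2t}\,Q\,(t^2K)^t.
\]
Hence $l^t=O(Q)$, with a constant that depends only on $t$ and $K$. It follows that there is a positive integer $l_0=O(Q^{1/t})$ such that every list of at least $l_0$ conflicts contains a witness.

\emph{Step 2: the labels realize a witness.} Put $w=2l_0$ and condition on the $w$ conflicts that underlie the draws from $\nu_\mu$. As long as $l_0$ indices are unused, Step 1 finds a witness among them. This gives at least $l_0/(tK)=w/(2tK)$ witnesses on pairwise disjoint sets of indices.

For a given witness, the probability that every $i\in P_j$ receives the label $j$, for all $j$, is $(2K)^{-tK}$. In that event the draws are inconsistent by \eqref{eq:witness}. These events are independent for different witnesses. The draws are therefore consistent with probability at most
\[
\big(1-(2K)^{-tK}\big)^{w/(2tK)}=(1-2\gamma)^w,
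\]
where this equation defines $\gamma=\gamma(t,K)\in(0,1/2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
Multiply the second component of each claim by $R$ and regard conflicts as elements of the finite abelian group
\[
\Gamma=\big(G\times\Z/(2t_0R+1)\Z\big)^K.
\]
In a sum of fewer than $2t_0$ conflicts, the second components do not wrap around. We have $\log|\Gamma|=O(\log q\,(\log q+\log c_0))$. So for a large enough absolute constant $c_0$, we have $|\Gamma|\le2^{t_0}$. Put $b=64t_0K$, so that $w=8t_0bK$. Fix a distribution $\mu$ on conflicts.

\emph{Step 1: a random target that one sample is likely to reach.} Let $t_0\le u<2t_0$ and let $p=\mu^{*u}$ be the $u$-fold convolution. Let $\mu_1,\dots,\mu_u$ be the empirical distributions of $u$ independent samples from $\mu$, each of size $b$. Put $\tilde p=\mu_1*\dots*\mu_u$, so that $\E\tilde p=p$.

For a character $\chi$ of $\Gamma$, write $\hat\mu(\chi)=\sum_x\mu(x)\chi(x)$. Define $\lambda\ge0$ by Parseval's identity:
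\[
\lambda^u=\|p\|_2^2=\frac1{|\Gamma|}\sum_\chi|\hat\mu(\chi)|^{2u}.
\]
The trivial character shows that $\lambda\ge|\Gamma|^{-1/u}\ge1/2$. Also $\E|\hat\mu_i(\chi)|^2\le|\hat\mu(\chi)|^2+1/b$. Independence and Minkowski's inequality give
\[
\E\|\tilde p\|_2^2\le\frac1{|\Gamma|}\sum_\chi\Big(|\hat\mu(\chi)|^2+\frac1b\Big)^u\le\Big(\lambda+\frac1b\Big)^u\le e^{2u/b}\|p\|_2^2.
\]
Independently of the samples, draw a target $\sigma\in\Gamma$ with probability $p(\sigma)^2/\|p\|_2^2$. Then
\begin{equation}\label{eq:miss}
\Pr[\tilde p(\sigma)=0]\le\frac{\E\|\tilde p-p\|_2^2}{\|p\|_2^2}\le e^{2u/b}-1\le\frac{4u}{b}\le\frac1{8K}.
\end{equation}
In other words, except with probability $1/(8K)$, the target is a sum of $u$ of the $ub$ sampled conflicts.

\emph{Step 2: all labels reach the same target.} Among $w$ draws from $\nu_\mu$, the number with a given label $j\in[K]$ is binomial with mean $4t_0b$. By Chebyshev's inequality, every such label occurs at least $2t_0b$ times, except with probability at most $K/(t_0b)\le1/4$. Condition on labels with this property. The conflicts with each label are still independent draws from $\mu$.

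Draw one target $\sigma=(\sigma_1,\dots,\sigma_K)$ as in Step 1. By \eqref{eq:miss} and a union bound, except with probability $1/8$, for every $j$ it is a sum of $u$ conflicts with label $j$. The $j$-th entries of these conflicts are among the drawn claims, and they add up to $\sigma_j$. So $\sum_j\sigma_j$ is a sum of drawn claims. Since $\sigma$ is a sum of $u$ conflicts, after undoing the scaling we have $\sum_j\sigma_j=(uf,c)$ with $c<u/t$.

\emph{Step 3: reaching $tf$.} Write $t=at_0+u'$ with integers $a\ge0$ and $t_0\le u'<2t_0$. Apply Step 2 with $u=t_0$ and with $u=u'$. With probability at least $1-\frac14-\frac18-\frac18=\frac12$, both sums exist. Adding $a$ copies of the first to the second gives $(tf,c)$ with $c<1$. Thus the draws are consistent with probability at most $\frac12\le(1-\frac1{2w})^w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lib1}]
If $tf=0$, there is nothing to prove. Otherwise take $K=\lceil2/\eta\rceil$ and $R=tK$. Lemma~\ref{lem:ramsey} and Proposition~\ref{prop:containers} give a set $\mathcal G$ with $\ln|\mathcal G|\le C(t,\eta)q^{1/t}\log^2q$.

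For $g\in\mathcal G$, the function $g+1/K$ is valid. Property (a) handles sequences with at most $K$ terms, and the added constant handles the longer ones. Let $\Lib$ consist of the CGFs obtained from these functions by Lemma~\ref{lem:closure}. Property (b) gives the approximation, since $t/R+1/K=2/K\le\eta$. If $t\equiv1\pmod s$, then $\pi(tf)=\pi(f)=1$ for every CGF.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lib2}]
Subtracting $s\le q$ from $t$ does not change $tf$ and improves the factor. So it suffices to treat each $t$ with $t_0\le t<t_0+s$ and $tf\ne0$, and to take the union of the resulting sets.

Take $K$, $R$ and $w=O(\log^6q)$ from Lemma~\ref{lem:fourier}. Proposition~\ref{prop:containers} gives a set $\mathcal G$ with $\ln|\mathcal G|=O(w^3K\log^2|X|)=O(\log^{21}q)$. For $g\in\mathcal G$ define
\[
g^*(r)=\frac{t+1}{t}\ \sup_{y\in\Z,\ y\ge1}\frac{(g(yr)-t/R)_+}{y}.
\]
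If $g$ is the function that property (b) assigns to $\pi$, then $\pi(yr)\le y\pi(r)$ gives $g^*\le\frac{t+1}{\pi(tf)}\pi$.

To see that $g^*$ is valid, Lemma~\ref{lem:sparse} lets us consider only solutions of $\sum_rry_r=f$ whose support $S$ has at most $K$ elements. Property (a), applied to the elements $y_rr$ for $r\in S$, gives
\[
\sum_{r\in S}g^*(r)y_r\ge\frac{t+1}t\sum_{r\in S}\Big(g(y_rr)-\frac tR\Big)\ge\frac{t+1}{t}\Big(1-\frac{Kt}{R}\Big)=1.
\]
Lemma~\ref{lem:closure} turns the functions $g^*$ into CGFs. For the last assertion, choose $t\equiv1\pmod s$ with $t_0\le t<t_0+s$.
\end{proof}

\section{Proofs for results in Section~\ref{sec:lower}}

\begin{proof}[Proof of Proposition~\ref{prop:signs}]
Call the columns $r^{i,\xi_i}$ \emph{selected}. We claim that every sum $\Sigma$ of fewer than $h$ selected columns, with repetitions allowed, satisfies $\|\Sigma-f\|\ge1/M$.

Suppose that the sum has $a$ terms of sign $+$ and $b$ terms of sign $-$. Let $J^+$ and $J^-$ be the corresponding multisets of indices. No index occurs in both. We have
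\[
\Sigma-f=(b-1)f+\frac vM,\qquad v=(a-b)(hW+1)e^1+\sum_{i\in J^+}x^i-\sum_{i\in J^-}x^i\in\Z^k,
\]
and $\|v\|_\infty\le h((h+1)W+1)\le2h^2W\le\kappa M/2$. There are three cases.
\begin{itemize}
\item If $(b-1)f\ne0$, then $\|\Sigma-f\|\ge\kappa-\kappa/2\ge1/M$.
\item If $(b-1)f=0$ and $v\ne0$, then $1/M\le\|v\|_\infty/M\le1/4$, and the claim follows.
\item Suppose that $(b-1)f=0$ and $v=0$. The first coordinates of the two sums over $J^\pm$ differ by at most $hW$, so $a=b$ and $b<h/2$. Since $bf=f\ne0$, condition \eqref{eq:gap} gives $1\le b\le t$. Then $J^+$ and $J^-$ are different multisets of size $b$ with equal sums, contrary to the choice of the $x^i$.
\end{itemize}
This proves the claim. Now define
\[
\pi_\xi(r)=\min\Big\{1,\ \inf\Big\{\frac lh+M\|r-\Sigma\|:\ \Sigma\text{ is a sum of $l\ge0$ selected columns}\Big\}\Big\}.
\]
This function is subadditive and $M$-Lipschitz, vanishes at $0$, and is at most $1/h$ on the selected columns. The claim gives $\pi_\xi(f)=1$.
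\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) The library member that approximates $\pi_\xi$ is less than $1/2$ on every $r^{i,\xi_i}$. No CGF is less than $1/2$ on both columns of a pair. So different sign vectors need different members.

(b) Define $\D_\xi$ as follows. Draw $n$ indices $i\in[d]$ independently and uniformly, and take the columns $r^{i,\xi_i}$, each with cost $1/h$. Add the column $f$ with cost $1$. Then $V(\D_\xi,\pi_\xi)=1$. In particular, the integrality gap of each of these corner problems is exactly $1$.

Suppose that a learner uses $N$ samples, where $(N+1)n\le d/2$. Choose $\xi$ uniformly at random, run the learner, and then reveal the $n$ random columns of a fresh instance one at a time. Given the past, each of them has a new index with probability at least $1/2$. The sign of a new index is uniform and independent of the past, which includes $\widehat\pi$. So each column has $\widehat\pi$-value at least $1/2$ with conditional probability at least $1/4$.

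Let $U$ be the probability, given $\xi$ and $\widehat\pi$, that all $n$ random columns of a fresh instance have $\widehat\pi$-value less than $1/2$. We have shown that $\E U\le(3/4)^n\le\Delta/4$. This bound therefore holds for some fixed $\xi$. For that $\xi$, Markov's inequality gives $U<\Delta/2$ with probability at least $1/2$.

An instance has value at most $2/h$ if one of its random columns has coefficient at least $1/2$. Hence, with probability at least $1/2$,
\[
V(\D_\xi,\widehat\pi)\le\frac2h+U<\frac1\alpha-\frac\Delta2\le\frac1\alpha V(\D_\xi,\pi_\xi)-\varepsilon.
\]
Since $\delta<1/2$, the rule is not an $\alpha$-learner.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Apply Theorem~\ref{thm:lower}(a) with $M=q$. If $\alpha<s+1$, take $t=1$ and $h=2s+2$. Then $d=\Omega(q/s^3)=\Omega(q^{1/4})$, which contradicts the bound on $|\Lib|$.

For the second assertion we may assume that $\alpha\le\log q$. Take $t=\lceil\alpha\rceil$ and $h=2t+2$, so that \eqref{eq:gap} is vacuous. For large $q$ we have $W\ge\sqrt q$, and hence $\frac12q^{1/(2t)}\le d=O(\log^aq)$. Thus $t=\Omega(\log q/\log\log q)$.
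\end{proof}

\section{Proofs for results in Section~\ref{sec:learn}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For (a), apply Lemma~\ref{lem:erm} to the set from Theorem~\ref{thm:lib1} with $\eta=\varepsilon\theta/2$. If $\pi(tf)>0$, use $\alpha=t/\pi(tf)$, which is at least $1$ by subadditivity. If $\pi(tf)=0$, the assertion is trivial. For (b), apply Lemma~\ref{lem:erm} to the library of Theorem~\ref{thm:lib2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Theorem~\ref{thm:upper}(a), since $\pi(tf)=1$ and $t\le\alpha$.

For the lower bound, take $h=2(t+s)$. We have $bf=f$ exactly when $b\equiv1\pmod s$, so \eqref{eq:gap} holds. The maximality of $t$ gives $\alpha<h/2$. The hypotheses on $\theta$ and $\varepsilon$ are those of Theorem~\ref{thm:lower}(b). In that theorem $n$ is a constant and $d=\Omega(M^{k/t})=\Omega(q^{1/t})$.
\end{proof}

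\begin{lemma}\label{lem:round}
Suppose that $s$ divides $M$ and that $\Lib$ is an $(\alpha,\eta)$-library on $G_M$. Put $\zeta=\eta+\alpha L/M$. Then there is a set $\Lib'$ of at most $|\Lib|$ CGFs such that every $L$-Lipschitz CGF $\pi$ has some $\pi''\in\Lib'$ with $\pi''\le\alpha\pi+2\zeta$ on all of $\T$.
\end{lemma}

\begin{proof}
For each $r\in\T$ fix $\bar r\in G_M$ with $\|r-\bar r\|\le1/M$. For $\pi'\in\Lib$ consider the function $g(r)=\pi'(\bar r)+\zeta$. Let $\Lib'$ consist of the CGFs that Lemma~\ref{lem:closure} gives for those functions $g$ that are valid.

Let $\pi$ be $L$-Lipschitz and choose $\pi'\in\Lib$ with $\pi'\le\alpha\pi+\eta$ on $G_M$. Then $g\le\alpha\pi+2\zeta$, so it remains to check that $g$ is valid. Suppose that $r^1+\dots+r^l=f$, where necessarily $l\ge1$. The element $e=f-\sum_i\bar r^i$ lies in $G_M$ and has $\|e\|\le l/M$. Thus $\pi'(e)\le\alpha Ll/M+\eta\le l\zeta$, and
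\[
\sum_ig(r^i)\ge\sum_i\pi'(\bar r^i)+\pi'(e)\ge\pi'(f)=1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
(a) The lower bound is Theorem~\ref{thm:lower}(b) with $M=\lfloor L\rfloor$. Take $h=2(t+s)$ if $s$ is finite, and $h=2\lfloor\alpha\rfloor+2$ otherwise.

For the upper bound put $\eta=\varepsilon\theta/8$. If $s$ is finite, let $M$ be the least multiple of $s$ with $M\ge tL/\eta$. Apply Lemma~\ref{lem:round} to the $(t,\eta)$-library of Theorem~\ref{thm:lib1}. Then $2\zeta\le\varepsilon\theta/2$ and $M=O(L)$, so Lemma~\ref{lem:erm} gives the result.

If $s=\infty$, let $M=\lceil L/\eta\rceil$. Replacing $\pi$ by $\min\{\pi,1\}$ does not decrease its value, so we need only consider $L$-Lipschitz CGFs bounded by $1$. Group them by their values on $G_M$, rounded down to multiples of $\eta$, and keep one function from each group. There are $\exp(O(L^k))$ groups. Two functions in the same group differ by at most $\eta+2L/M\le3\eta$ everywhere. Lemma~\ref{lem:erm} again applies.

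(b) Take $M=s\lceil Z^c\rceil$ for an absolute constant $c$. Theorem~\ref{thm:lib2} gives an $(\alpha,0)$-library on $G_M$ with $\alpha=s+O(c^2k^2\log^2Z)$. Since $Z\ge8$, for large enough $c$ we have
\[
\frac{4\alpha L}{\varepsilon\theta}\le\alpha Z=O(c^2Z^5)\le M.
\]
Lemma~\ref{lem:round} therefore applies with $2\zeta\le\varepsilon\theta/2$. The logarithm of the size of the library is $O((k\log Z)^{21})$, and Lemma~\ref{lem:erm} completes the proof.
\end{proof}

\end{document}
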